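# HOW MUCH LINK NOISE CAN COUNTER-BASED GOSSIP OPTIMIZATION TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study gossip subgradient algorithms in which each node stores one iterate and reads its mixing weight and step size from its own update counter, using two nonnegative sequences shared by all nodes. Let $\sigma_k^2$ be a nondecreasing bound on the variance of the zero-mean link noise at step $k$. We show that gains which find a minimizer almost surely on every connected network, for convex functions with linearly growing subgradients, exist if and only if $\liminf\sigma_k^2/k=0$. Our gains make each node pause from time to time. For smooth convex functions with a strongly convex sum and $\sigma_k^2=O(k^\gamma)$, $0\le\gamma<1$, the error is almost surely $O(k^{-(1-\gamma)/4}\log^5k)$, and no choice of gains improves the exponent. In contrast, under Gaussian noise of constant variance, no power-law gains converge on all networks, and no nonincreasing mixing weight guarantees an error of $o(1/\log k)$.

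***Index Terms*—** gossip, distributed optimization, local clocks, noisy links, Lasso

## 1. INTRODUCTION

Gossip algorithms [1] let a network solve a common problem through pairwise exchanges, without a shared clock. For minimizing a sum of functions, Ram, Nedić and Veeravalli [2] let node $i$ use the step size $1/\Gamma_i$, where $\Gamma_i$ counts its own updates. A node that is contacted more often then takes proportionally smaller steps, so all functions receive equal weight. Soh, Quek and Tay [3] added link noise to this algorithm and stated a convergence theorem for noise with summable variances. This condition excludes a channel of fixed quality.

The usual remedy for persistent noise is to let the weight placed on received values decay as well, as in Srivastava and Nedić [4]. With a shared iteration index, two power-law gains give mean squared error $O(k^{-1/2})$ on smooth strongly convex problems [5]. Gradient tracking methods, which keep additional variables, also tolerate such noise [6]. Power-law gains based on counters were recently shown to stabilize noisy averaging when all pairs meet equally often [7]. Unequal update rates, however, are known to bias gossip [8], and a common correction uses the values of those rates [9].

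In this paper, we ask how much link noise can be overcome by nodes that have only what they have in [3]: one iterate and one counter. We allow all nonnegative gain sequences, with mixing weights at most 1. Our contributions are as follows.

(a) For convex functions with linearly growing subgradients and a nondecreasing variance bound, we find the exact threshold. It is $\liminf\sigma_k^2/k=0$, so the noise may even grow almost linearly.

(b) For smooth problems with a strongly convex sum and polynomial noise growth, we find the optimal almost sure rate up to logarithms. For bounded variance, it has the exponent that [5] obtains with a shared clock.

(c) We show that the usual remedy cannot give these results. Under constant Gaussian noise, power laws fail on a network with at most three nodes, and no nonincreasing mixing weight guarantees a polynomial rate.

Our construction lets nodes stop updating for long periods. Idle periods have been used to absorb clock offsets in noisy broadcast [10]. Here the clocks run at different unknown speeds, and a paused node holds the other nodes in place while the gains are reset.

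Section 2 describes the model. Section 3 states and proves the results, Section 4 applies them to the Lasso, and Section 5 concludes.

## 2. SYSTEM MODEL AND NOTATION

Consider a connected graph with node set $V$, where $|V|=n\ge2$. Node $i$ knows a function $f_i:\mathbb R^N\to\mathbb R$, and the goal is to minimize $f=\sum_if_i$. At step $k$ an edge $e_k$ is drawn independently of the history $F_{k-1}$, and edge $e$ has a fixed probability $q_e>0$. This includes the Poisson model of [3]. Let
$$p_i=\sum_{e\ni i}q_e,\qquad \Gamma_i(k)=\#\{l\le k:i\in e_l\}.$$

A *counter rule* is a pair of deterministic sequences $a_m\ge0$ and $b_m\in[0,1]$. If $e_k=\{i,i'\}$ and $m=\Gamma_i(k)$, then node $i$ computes
$$\begin{aligned}\zeta_i(k)&=x_i(k-1)+b_m\big(x_{i'}(k-1)+\xi_i(k)-x_i(k-1)\big),\\ x_i(k)&=\zeta_i(k)-a_m\big(g_i(k)+\epsilon_i(k)\big),\qquad g_i(k)\in\partial f_i(\zeta_i(k)).\end{aligned}\tag{1}$$
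Node $i'$ does the same with its own counter, and all other nodes keep their values. Here $\xi_i(k)$ is the link noise and $\epsilon_i(k)$ is the subgradient error. The algorithm of [3] is the rule $b_m=1/2$, $a_m=1/m$. We write $y(k)$ for the average of the $x_i(k)$.

### 2.1. Assumptions

**Assumption 1** *Each $f_i$ is convex, and for some constant $C$ we have $\|g\|\le C(1+\|x\|)$ for all $x$ and $g\in\partial f_i(x)$. The set $X^*$ of minimizers of $f$ is nonempty.*

Let $f^*=\min f$, and let $\sigma_k>0$ be a nondecreasing sequence.

**Assumption 2** *Given $F_{k-1}$ and $e_k$, the vectors $\xi_i(k)$ and $\epsilon_i(k)$ have mean zero and second moments at most $\sigma_k^2$ and $\nu^2$, respectively, for some $\nu<\infty$.*

### 2.2. Pausing rules and test problems

For $j\ge2$, take positive integers $M_j$ with $M_{j+1}\ge j^2M_j$, and numbers $0<\beta_j\le M_j^{-1/2}$. The associated *pausing rule* is
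$$(a_m,b_m)=\begin{cases}(j/m,\ \beta_j)&\text{if }M_j<m\le jM_j\text{ for some }j,\\(0,0)&\text{otherwise.}\end{cases}\tag{2}$$
A paused node still transmits its value and advances its counter.

The lower bounds use two *test problems* $T_d$, $d=1,2$. The graph is a star with center $0$ and leaves $1,\dots,d$, and its edges are equally likely. We take $N=1$, $f_i(x)=(x-t_i)^2/2$ and $x_i(0)=t_i$, where $t_0=d$ and $t_i=-1$ at the leaves. The minimizer is $0$. There are no subgradient errors, and the $\xi_i(k)$ are $\mathcal N(0,\sigma_k^2)$, independent of each other and of the edges.

## 3. CONVERGENCE RESULTS

We first determine when the noise can be overcome at all.

**Theorem 1** *If $\liminf\sigma_k^2/k=0$, there is a pausing rule, depending only on $(\sigma_k)$, with the following property. On every connected network, under Assumptions 1 and 2 and from any initial values, all $x_i(k)$ converge to the same point of $X^*$ with probability 1.*

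*If $\liminf\sigma_k^2/k>0$, no counter rule converges to the minimizer with probability 1 on both $T_1$ and $T_2$.*

Below the threshold, an explicit rule attains the best possible exponent.

**Theorem 2** *Let $0\le\gamma<1$, $\theta=(1-\gamma)/4$ and $\sigma_k^2=O(k^\gamma)$. Under Assumptions 1 and 2, the pausing rule with*
$$M_j=(j!)^2,\qquad \beta_j=M_j^{-(3+\gamma)/4}\tag{3}$$
*converges as in Theorem 1. If also each $\nabla f_i$ is Lipschitz and $f$ is strongly convex with minimizer $x^*$, then with probability 1*
$$\max_i\|x_i(k)-x^*\|=O(k^{-\theta}\log^5k).$$
*For $\sigma_k^2=k^\gamma$, no counter rule has error $o(k^{-\theta})$ with probability 1 on $T_1$.*

The mixing weight in (2) is not monotone, and this cannot be avoided at any polynomial rate.

**Theorem 3** *Let $\sigma_k=1$.*

*(a) No counter rule with $a_m=a\,m^{-s}$ and $b_m=b\,m^{-s'}$ converges to the minimizer with probability 1 on both test problems.*

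*(b) No counter rule with nonincreasing $b_m$ has error $o(1/\log k)$ with probability 1 on both test problems, whatever the sequence $a_m$.*

Informally, the function $f_i$ enters the limit with weight $p_ia_{\Gamma_i}/b_{\Gamma_i}$. Equal weights call for $a_m/b_m\propto1/m$, and then a polynomially decaying $b_m$ makes the step sizes summable. Rule (2) keeps this proportionality within each stage and raises its constant between stages.

### 3.1. One epoch of a pausing rule

Put $K_j=j^2M_j$ and
$$\eta_j=j^2\Big(\frac1{\beta_jM_j}+\beta_j\sigma_{K_j}\sqrt{M_j}+M_j^{-1/4}\Big).$$
In Sections 3.1 and 3.2 we assume
$$\eta_j=O(j^{-5}).\tag{4}$$
Estimates hold for all large $j$, and the constants $c,C>0$ do not depend on $j$ or $k$. We drop the index $j$ when it is fixed.

Probability enters through only two estimates. First, Hoeffding's inequality and the Borel–Cantelli lemma show that almost surely, for all large $K$, all edges $e$ and all $0\le l<l'\le K$,
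$$\big|\#\{k\in(l,l']:e_k=e\}-q_e(l'-l)\big|\le2\sqrt{(l'-l)\log K}.\tag{5}$$
In particular, $\Gamma_i(k)\sim p_ik$.

Call the times $M_j\le k\le M_{j+1}$ *epoch $j$*. Call an update of node $i$ *working* if $M<\Gamma_i(k)\le jM$. We have $\Gamma_i(k)\le k$, and $\Gamma_i(K_j)>jM_j$ for large $j$. Hence only working updates change the values in epoch $j$, and all of them occur in $(M,K]$.

Let $W_i(k)$ and $Z_i(k)$ be the sums of $\beta\xi_i(l)$ and of $j\epsilon_i(l)/\Gamma_i(l)$, respectively, over the working updates of $i$ at steps $M<l\le\min(k,K)$. These are martingales. By Doob's inequality, $w_j=\max_{i,k}(\|W_i(k)\|+\|Z_i(k)\|)$ satisfies
$$\mathbb E w_j^2\le C(\beta^2\sigma_K^2\,jM+j^2/M)\le Cj^{-2}\eta_j^2 .$$
The second estimate follows from Chebyshev's inequality and Borel–Cantelli: almost surely,
$$w_j\le\eta_j\quad\text{for all large }j.\tag{6}$$
We fix a sample path satisfying (5) and (6).

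Within the epoch, set $\tilde x_i=x_i-W_i+Z_i$. Let $\tilde y(k)$ be the average of the $\tilde x_i(k)$, and let $D(k)$ be their diameter. Fix $z\in X^*$ and define
$$R=1+\max_{i,k}\|\tilde x_i(k)-z\|,\qquad D_j=D(M_j),\qquad \Delta=D_j+R\eta ,$$
where the maximum is over the epoch. Note that $\Delta\le3R$.

At a working update, $\zeta_i(k)$ lies within $3\eta$ of the segment joining $\tilde x_i(k-1)$ and $\tilde x_{i'}(k-1)$. Thus $\|g_i(k)\|\le CR$, and (1) becomes
$$\tilde x_i(k)=\tilde x_i(k-1)+\beta\big(\tilde x_{i'}(k-1)-\tilde x_i(k-1)\big)+r_i(k),\tag{7}$$
where $\|r_i(k)\|\le2\beta\eta+CRj/M\le C\beta R\eta$.

Let $\Lambda(k)=\{i:M\le\Gamma_i(k-1)<jM\}$ be the set of nodes that would work at step $k$. Each node enters and leaves this set once, so the epoch splits into at most $2n+1$ intervals on which $\Lambda$ is constant. We have $\Lambda=V$ on exactly one interval $(k_1,k_2]$, with
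$$k_1\sim M/\min_ip_i,\qquad k_2\sim jM/\max_ip_i .$$

**Lemma 1** *Throughout the epoch, $D(k)\le C\Delta$. Each $\tilde x_i$ stays within $C\Delta$ of $\tilde x_i(M)$ up to time $k_1$, and within $C\Delta$ of $\tilde x_i(k_2)$ after time $k_2$. Moreover, $D_{j+1}\le CR_j\eta_j$.*

*Proof.* Let $L_e$ be the Laplacian of the single edge $e$, and let $L=\sum_eq_eL_e$. A superscript $\Lambda$ denotes a principal submatrix. Consider an interval that starts at time $l$ and on which $\Lambda$ is constant. If $\Lambda$ is empty, nothing moves. Otherwise, define a vector $v(k)$ in a space $H$ as follows.

- If $\Lambda=V$, let $v_i=\tilde x_i-\tilde y$ and $H=\mathbf 1^\perp$.
- If $\Lambda\ne V$, choose $u\notin\Lambda$, and let $v=(\tilde x_i-\tilde x_u(l))_{i\in\Lambda}$ and $H=\mathbb R^\Lambda$.

The matrices below act on each of the $N$ coordinates. By (7),
$$v(k)=(I-\beta L_{e_k}^\Lambda)v(k-1)+r'(k).$$
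In the first case, $\|r'\|\le C\beta R\eta$. In the second, the paused nodes are constant, so $\|r'\|\le C\beta(D(l)+R\eta)$.

Each matrix $I-\beta L_e^\Lambda$ preserves $H$ and has norm at most 1. By connectivity, $L^\Lambda\succeq\lambda I$ on $H$ for some $\lambda>0$. Put $T=\lceil\log^2K\rceil$, so that $\beta T\to0$. By (5), a product of $T$ consecutive matrices equals $I-\beta T(L^\Lambda+o(1))$, and so has norm at most $1-\lambda\beta T/2$ on $H$. A product of $t$ consecutive matrices therefore has norm at most $2e^{-\lambda\beta t/2}$.

Summing the contributions of $r'$ gives
$$\begin{aligned}D(k)&\le C\big(e^{-c\beta(k-l)}D(l)+R\eta\big)&&\text{if }\Lambda=V,\\ \max_i\|\tilde x_i(k)-\tilde x_i(l)\|&\le C\big(D(l)+R\eta\big)&&\text{if }\Lambda\ne V.\end{aligned}$$
Applying these bounds at most $2n+1$ times proves the first two claims.

Finally, $k_2-k_1\ge M$ and $e^{-c\beta M}\le C/(\beta M)\le C\eta$, so $D(k_2)\le CR\eta$. The remaining intervals and the addition of $W_i-Z_i$ preserve this bound up to a constant. ∎

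Partition $(k_1,k_2]$ into *blocks* $(l,l']$ with lengths between $M^{2/3}$ and $3M^{2/3}$. For each block, put $\alpha=j(l'-l)/(nl)$. Then $\alpha\le\eta$, and the sum $H_j$ of the numbers $\alpha$ over the epoch satisfies $H_j\sim(j\log j)/n$.

**Lemma 2** *Within a block, $\tilde y$ moves by at most $C\Delta$, and*
$$\tilde y(l')=\tilde y(l)-\alpha\Big(\sum_i\bar g_i+O(\Delta)\Big),\tag{8}$$
*where $\bar g_i$ is a convex combination of subgradients of $f_i$ at points within $C\Delta$ of $\tilde y(l)$. Consequently,*
$$\|\tilde y(l')-z\|^2\le\|\tilde y(l)-z\|^2-2\alpha\big(f(\tilde y(l))-f^*\big)+C\alpha R\Delta.\tag{9}$$

*Proof.* Both endpoints of each edge use the weight $\beta$, so the mixing terms cancel in the average:
$$\tilde y(k)=\tilde y(k-1)-\sum_{i\in e_k}\frac{j\,g_i(k)}{n\Gamma_i(k)} .$$
By (5), node $i$ is updated $p_i(l'-l)(1+O(M^{-1/4}))$ times in the block, and its counter there equals $p_il(1+O(M^{-1/4}))$. Its coefficients therefore add up to $\alpha(1+O(M^{-1/4}))$. It follows that $\tilde y$ moves by at most $C\alpha R\le C\Delta$. Together with Lemma 1, this places every $\zeta_i(k)$ within $C\Delta$ of $\tilde y(l)$ and proves (8).

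The relevant subgradients have norm at most $CR$, so convexity gives
$$\langle\bar g_i,\tilde y(l)-z\rangle\ge f_i(\tilde y(l))-f_i(z)-CR\Delta .$$
Expanding the square in (8) and using $\alpha R\le\Delta$ gives (9). ∎

### 3.2. Convergence and rate

**Convergence under (4).** Let $d_j=\|y(M_j)-z\|$. A displacement of size $C\Delta$ changes $\|\tilde y-z\|^2$ by at most $CR\Delta$. Since $H_j\le j^2$, Lemmas 1 and 2 give
$$\|\tilde y(k)-z\|^2\le\|\tilde y(l)-z\|^2+Cj^2R\Delta\tag{10}$$
for all $l\le k$ in the epoch. The same bound holds with $y(M_{j+1})$ in place of $\tilde y(k)$. Over the whole epoch,
$$d_{j+1}^2\le d_j^2-2\sum_{\text{blocks}}\alpha\big(f(\tilde y(l))-f^*\big)+Cj^2R\Delta.\tag{11}$$

By (10) and Lemma 1,
$$R^2\le C(1+d_j^2+j^2RD_j+j^2\eta R^2).$$
Since $j^2\eta\to0$, this implies $R^2\le CP_j$, where $P_j=1+d_j^2+j^8D_j^2$. By (4), it follows that $j^2R\Delta\le Cj^{-2}P_j$ and $(j+1)^8D_{j+1}^2\le Cj^{-2}P_j$. Now (11) gives $P_{j+1}\le(1+Cj^{-2})P_j$, so $P_j$ is bounded. Hence
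$$R_j=O(1),\qquad \Delta_j=O(\eta_{j-1}+\eta_j),\qquad \sum_jj^2R_j\Delta_j<\infty.\tag{12}$$

Sum (11) over $j$. Since $\sum_jH_j=\infty$, we have $f(\tilde y(l))\to f^*$ along some sequence of times. By boundedness, a subsequence of these points converges to some $z^*\in X^*$.

The sample path was fixed independently of $z$, so we may apply (10) and (12) with $z=z^*$. After any time in the subsequence, $\|\tilde y-z^*\|^2$ increases by at most a tail of the series in (12). Thus $\tilde y(k)\to z^*$. Since $\|x_i(k)-\tilde y(k)\|\le C\Delta_j$, every $x_i(k)$ converges to $z^*$. ∎

**Proof of the first part of Theorem 1.** By monotonicity of $\sigma_k$, we have $\liminf_{M\to\infty}\sigma_{j^2M}^2/M=0$ for each fixed $j$. We can therefore choose $M_j$ successively so that
$$M_{j+1}\ge j^2M_j,\qquad M_j\ge j^{28},\qquad \sigma_{j^2M_j}^2\le j^{-28}M_j .$$
Put $\beta_j=j^7/M_j$. Then $\beta_j\le M_j^{-1/2}$ and $\eta_j\le3j^{-5}$, so (4) holds. ∎

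**Proof of the upper bound in Theorem 2.** For rule (3), we have $\eta_j=O(j^3M_j^{-\theta})$. Thus (4) holds, and $\Delta_j=O(\tau_j)$ with $\tau_j=j^3M_{j-1}^{-\theta}$.

Let $\varphi(x)=\|x-x^*\|$. Smoothness gives $\bar g_i=\nabla f_i(\tilde y(l))+O(\Delta)$. For small $\alpha$, a gradient step on $f$ contracts the distance to $x^*$ by a factor $1-c\alpha$. Hence (8) gives
$$\varphi(\tilde y(l'))\le(1-c\alpha)\varphi(\tilde y(l))+C\alpha\Delta.\tag{13}$$

From here on we use only (13) and the fact that $\varphi\ge0$ is Lipschitz on bounded sets. Iterating (13) and using Lemma 1, we obtain
$$\varphi(y(M_{j+1}))\le e^{-cH_j}\varphi(y(M_j))+C\tau_j ,$$
and $\varphi(x_i(k))\le\varphi(y(M_j))+C\tau_j$ throughout epoch $j$.

Since $e^{-cH_j}\tau_{j-1}/\tau_j\to0$, induction gives $\varphi(y(M_{j+1}))=O(\tau_j)$. Thus $\varphi(x_i(k))=O(\tau_{j-1})$ in epoch $j$. In that epoch, $k\le(j+1)^6M_{j-2}$ and $j=O(\log k)$, so
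$$\tau_{j-1}=O(j^{3+6\theta}k^{-\theta})=O(k^{-\theta}\log^5k).\qquad∎$$

### 3.3. The converse statements

In a test problem, the state given the edge sequence is Gaussian, and its mean $u(k)$ is the noise-free trajectory. For Gaussian variables, convergence to zero in probability implies convergence in $L^2$. Therefore, if the error is almost surely $o(\rho_k)$ for a deterministic nonincreasing sequence $\rho_k$, its conditional $L^2$ norm is $o(\rho_k)$ for almost every edge sequence.

In $T_1$ there is only one edge sequence. In $T_2$ we fix such a sequence that also satisfies $\Gamma_1(k)/k\to1/2$. Let $\delta(k)$ be the supremum of the conditional $L^2$ norms of $x_i(l)$ over $l\ge k$, all nodes, and the test problems under consideration. Write
$$A(k,k')=\sum_{k<m\le k'}a_m,\qquad B(k,k')=\sum_{k<m\le k'}b_m,\qquad S_k=A(0,k).$$

**Lemma 3** *Suppose that a counter rule converges to $0$ almost surely on $T_1$. Then $a_m\to0$, and $b_m>0$ infinitely often. For all large $k$ and all $k'>k$,*
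$$A(k,k')\le C\delta(k)\big(1+B(k,k')\big),\tag{14}$$
$$\sum_{k<m\le k'}b_m^2\sigma_m^2\le C\delta(k)^2\big(1+A(k,k')\big),\tag{15}$$
$$\delta(k)\ge c\,e^{-2S_k}.\tag{16}$$
*In particular, $S_k\to\infty$. If moreover $\delta(k)^2\sqrt k/\sigma_k\to0$, then*
$$A(k,2k)\to0,\qquad B(k,2k)\le C\delta(k)\sqrt k/\sigma_k.\tag{17}$$

*Proof.* By symmetry, $u_1=-u_0$, and so
$$a_k\big(1-(1-2b_k)u_0(k-1)\big)=u_0(k)-u_0(k-1)+2b_ku_0(k-1).$$
Since $u_0\to0$, this gives $a_k\to0$, and summing it gives (14).

If $b\equiv0$, then $x_0\equiv1$. If $m$ is the last index with $b_m>0$, then
$$x_0(k)-1=(\zeta_0(m)-1)\prod_{l=m}^k(1-a_l).$$
As $\zeta_0(m)$ has a density, the right side tends to $-1$ with probability zero. Hence $b_m>0$ infinitely often.

The variance $v_k$ of $x_0(k)+x_1(k)$ satisfies
$$v_k=(1-a_k)^2(v_{k-1}+2b_k^2\sigma_k^2),\qquad v_k\le4\delta(k)^2.$$
Once $a_k\le1/2$, we have $b_k^2\sigma_k^2/2\le v_k-v_{k-1}+2a_kv_{k-1}$, and summing gives (15). Starting the recursion at a large $m$ with $b_m>0$ and using $1-a\ge e^{-2a}$ for $0\le a\le1/2$ gives (16).

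Finally, suppose that $k'\le2k$ and $A(k,k')\le1$. The Cauchy–Schwarz inequality and (15) give $B(k,k')\le C\delta(k)\sqrt k/\sigma_k$. Then (14) gives $A(k,k')=o(1)$, uniformly in $k'$. Since $a_m\to0$, these partial sums cannot jump above 1, and so both bounds hold at $k'=2k$. ∎

**Proof of the lower bound in Theorem 2.** If $\sigma_k^2=k^\gamma$ and $\delta(k)=o(k^{-\theta})$, then (17) applies and gives $S_k=o(\log k)$. By (16), $\delta(k)\ge k^{-o(1)}$, which is a contradiction. ∎

**Proof of the second part of Theorem 1.** Suppose that a rule converges on both problems. Since $\sqrt k/\sigma_k$ is bounded, Lemma 3 gives
$$A(k,2k)\to0,\qquad B(k,2k)\to0,\qquad S_k\to\infty .$$
We show that the noise-free trajectory on $T_2$ then cannot tend to zero.

Let $U_i(m)$ be the noise-free value of node $i$ after its $m$-th update, and let $\dot U_i(m)=U_i(m)-U_i(m-1)$. Define
$$\omega_m=\sum_i\sum_{m/4<l\le4m}|\dot U_i(l)|,\qquad \chi_m=b_m\omega_m+a_m\delta(m-1).$$
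For large $m$, when a node makes its $m$-th update, the counter of its partner $i'$ lies in $[m/4,4m]$. The value it receives is thus within $\omega_m$ of $U_{i'}(m-1)$. Therefore, for some $\iota=\iota(m)\in\{1,2\}$,
$$\begin{aligned}\dot U_0(m)&=b_m(U_\iota-U_0)(m-1)+2a_m+O(\chi_m),\\ \dot U_i(m)&=b_m(U_0-U_i)(m-1)-a_m+O(\chi_m),\qquad i=1,2.\end{aligned}\tag{18}$$

Put $P=U_1-U_2$, $Q=U_0-(U_1+U_2)/2$ and $X_k=1+\sum_{m\le k}\chi_m$. By (18),
$$\begin{aligned}P(m)&=(1-b_m)P(m-1)+O(\chi_m),\\ Q(m)&=(1-2b_m)Q(m-1)+O\big(a_m+\chi_m+b_m|P(m-1)|\big).\end{aligned}$$
Taking absolute values and summing, with $b_m\to0$, we get
$$\sum_{m\le k}b_m|P(m-1)|=O(X_k),\qquad \sum_{m\le k}b_m|Q(m-1)|=O(X_k+S_k).$$
Hence the total variation $J_k=\sum_i\sum_{m\le k}|\dot U_i(m)|$ is $O(X_k+S_k)$. Also $J_{4k}=J_k+O(1)$, because $|\dot U_i(m)|\le C(a_m+b_m)$.

Exchanging the order of summation gives
$$\sum_{m\le k}b_m\omega_m\le\sum_i\sum_{l\le4k}|\dot U_i(l)|\sum_{l/4\le m<4l}b_m=O(1)+o(J_{4k}).$$
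Thus $X_k=O(1)+o(X_k+S_k)$, which means that $X_k=o(S_k)$.

By (18), the increments of $Y=U_0+(U_1+U_2)/2$ are $a_m+O(\chi_m+b_m|P(m-1)|)$. It follows that $Y(k)=S_k+O(X_k)\to\infty$, which is a contradiction. ∎

### 3.4. Proof of Theorem 3

Suppose that a rule with nonincreasing $b_m$ converges on both problems. This covers power laws, since $b_m\le1$. By Lemma 3, every $b_m$ is positive. Define
$$\Psi(x)=\sum_{m\le x}\frac{a_m}{b_m},\qquad \Phi(k)=2\Psi(k)-\Psi(\Gamma_1(k))-\Psi(\Gamma_2(k)),$$
where the counters are those of $T_2$. One leaf has counter at most $k/2$, so
$$\Phi(k)\ge\Psi(k)-\Psi(k/2).\tag{19}$$

Divide each noise-free update on $T_2$ by its mixing weight, and sum over all updates at steps in $(l,k]$. The mixing terms cancel in pairs, leaving
$$\sum\frac{\dot U_i(m)}{b_m}=\Phi(k)-\Phi(l)-\sum\frac{a_m}{b_m}\zeta_i .$$
Since $1/b_m$ is nondecreasing, summation by parts bounds the contribution of each node to the left side by $2\delta(l)/b_k$. In the last sum, $|\zeta_i|\le\delta(l)$, and the coefficients total at most $3(\Psi(k)-\Psi(l))+\Phi(l)$. Hence
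$$\Phi(k)\le\Phi(l)+\delta(l)\big[6/b_k+3(\Psi(k)-\Psi(l))+\Phi(l)\big].\tag{20}$$

We need one more consequence of summation by parts. If $\Psi(m)-\Psi(l)\le G/b_m$ for all $l<m\le l'$, then the inequality $1-x\le\log(1/x)$ gives
$$A(l,l')\le G\big(1+\log(b_{l+1}/b_{l'})\big).\tag{21}$$

*Step 1: the mixing weight decays polynomially.* We have $\Psi(k)\ge S_k\to\infty$. Letting $k\to\infty$ and then $l\to\infty$ in (20) shows that
$$\Phi(k)=o\big(1/b_k+\Psi(k)\big).\tag{22}$$
By (19), the quantity $G_k=b_k\Psi(k)$ satisfies $G_k\le(1+o(1))(G_{\lfloor k/2\rfloor}+1)$, so $G_k\le k^{o(1)}$. Then (15) and (21) give
$$kb_k^2\le C(1+S_k)\le k^{o(1)}\big(1+\log(1/b_k)\big).$$
Consequently, $b_k\le k^{-1/3}$ for all large $k$.

For power laws, $S_k\to\infty$ forces $a>0$ and $s\le1$, and we have just shown that $s'\ge1/3$. Then $\Psi(k)$ is of order $k^{1+s'-s}$. Thus $1/b_k=O(\Psi(k))$ and $\Psi(k)-\Psi(k/2)\ge c\Psi(k)$. This contradicts (19) and (22), and proves (a).

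For (b), assume from now on that $\delta(k)=o(1/\log k)$.

*Step 2: $b_k\Phi(k)=o(1/\log k)$.* Let $l_0=\lceil k^{1/10}\rceil$. We choose a starting time $l$ as follows.

- If $b_{l_0}\ge l_0^{-2}$, take $l=l_0$. Then $\Phi(l)\le2\Psi(l_0)\le Cl_0^3$, and Step 1 gives $b_k\Phi(l)\le Ck^{-1/30}$.
- Otherwise, take $l=3l_0$. Then $B(l_0,l)\le1$ and $\Gamma_i(l)\ge l_0$. By (14), $b_k\Phi(l)\le2A(l_0,l)\le C\delta(l_0)$.

In both cases, $b_k\Phi(l)$ and $\delta(l)$ are $o(1/\log k)$.

Let $\Phi^*$ be the maximum of $\Phi$ on $[l,k]$. Applying (19) under repeated halving gives $\Psi(k)-\Psi(l)\le C\Phi^*\log k$. Applying (20) at every time in $[l,k]$ then gives
$$\Phi^*\le\Phi(l)+\delta(l)\big(6/b_k+C\Phi^*\log k\big).$$
Since $\delta(l)\log k\to0$, we conclude that $b_k\Phi^*=o(1/\log k)$.

*Step 3: the step sizes are too small.* Put $\lambda_t=\min\{t,\log_2(1/b_{2^t})\}$, which is nonnegative and nondecreasing. Let $m^*$ be the last $m\in(2^{t-1},2^t]$ with $b_m\ge2^{-t}$, or $m^*=2^{t-1}$ if there is none.

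Since $B(m^*,2^t)\le1$, (14) gives $A(m^*,2^t)=o(1/t)$. On $(2^{t-1},m^*]$, Step 2 and (19) allow us to apply (21) with $G=o(1/t)$. Together these give
$$A(2^{t-1},2^t)\le o(1/t)\,(1+\lambda_t-\lambda_{t-1}).$$
Because $\lambda_t\le t$, summation by parts shows that $\sum_{t\le T}(\lambda_t-\lambda_{t-1})/t=O(\log T)$. Hence $S_{2^T}=o(\log T)$. By (16), $\delta(2^T)\ge T^{-o(1)}$, contradicting $\delta(2^T)=o(1/T)$. ∎

## 4. EXAMPLE: THE DISTRIBUTED LASSO

We return to the application in [3]. Node $i$ holds a sensing matrix $\mathbf A_i$ and a data vector $\mathbf y_i$, and
$$f_i(x)=\tfrac12\|\mathbf y_i-\mathbf A_ix\|_2^2+\tfrac{\mu}{n}\|x\|_1,\qquad\mu>0.$$
These functions can have unbounded subgradients, but they satisfy Assumption 1. The simulation in [3] uses noise of amplitude $2^{-k}$. We only require bounded variance, and the solution need not be unique.

**Corollary 1** *Let Assumption 2 hold with constant $\sigma_k$, and use rule (3) with $\gamma=0$. On every connected network, with probability 1, all nodes converge to the same Lasso solution and*
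$$\max_i\operatorname{dist}(x_i(k),X^*)^2=O(k^{-1/4}\log^5k).$$

*Proof.* Convergence follows from Theorem 2. On every bounded set, the Lasso objective satisfies $f(x)-f^*\ge c\operatorname{dist}(x,X^*)^2$ for some $c>0$ [11]. The iterates are bounded and $X^*$ is compact, so (9) and (12) hold uniformly in $z\in X^*$. Taking $z$ nearest to $\tilde y(l)$ in (9) gives (13) with $\varphi=\operatorname{dist}(\cdot,X^*)^2$. The argument following (13) then gives the rate. ∎

## 5. CONCLUSION

For counter rules and convex functions with linearly growing subgradients, noise with a nondecreasing variance bound can be overcome on all connected networks exactly when $\liminf\sigma_k^2/k=0$. On smooth strongly convex problems with variance $O(k^\gamma)$, $0\le\gamma<1$, pausing rules attain the optimal exponent. Under constant Gaussian noise, no polynomial rate can be guaranteed with a nonincreasing mixing weight.

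Our lower bounds concern updates of the form (1). They do not apply to methods with additional memory, a shared clock or exchanged counters. The upper bounds are asymptotic, and we have not optimized their dependence on the network. We leave open the exact logarithmic factor in Theorem 2, and whether a nonincreasing mixing weight can attain the rate $1/\log k$.
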